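# When Is Complexity Compressible? The Divergence Information Bottleneck Detects Bernoulli Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Divergence Information Bottleneck compresses a system while preserving its complexity, measured as the divergence from a hierarchical model. We ask which large systems allow a drastic compression of this kind: when can $o(n)$ nats about $n$ variables retain a divergence of order $n$? For totally ergodic processes and hierarchical models of any fixed finite range, this is possible if and only if the process is *not* isomorphic to a Bernoulli shift. Compressibility of complexity is therefore an isomorphism invariant and does not depend on the range, although complexity itself has neither property. The proof has two parts. The first is a coupling formula which determines the bottleneck's trade-off up to logarithmic terms. The second is a zero–one law for Bernoullicity: if conditioned copies of a process can be matched, in long runs, on some positive fraction of the sites, then they can be matched on almost all sites. This law contains Rudolph's theorem on finite extensions of Bernoulli shifts.

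## 1. Introduction

The complexity of a composite system can be quantified by its divergence from a hierarchical model, that is, from the distributions built out of a prescribed set of interactions (Ay et al., 2011). For most large systems this divergence is proportional to the number of components. But can a short description of the system exhibit it? Intuitively, one bit should reveal the order of a magnet, while the many small dependencies along a Markov chain should have to be recorded one by one.

The Divergence Information Bottleneck (DIB) of Charvin et al. (2024), which generalises the Information Bottleneck (Tishby et al., 2000), makes the question precise. It asks for the least informative encoder whose output stays at a given divergence from every output that the model could have produced. Charvin et al. used it to characterise symmetries of a fixed finite system. Here we let the system grow, and ask when a vanishing amount of information per site preserves a non-vanishing complexity per site.

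The answer is a classical dividing line of ergodic theory. Apart from periodic effects, complexity is incompressible exactly for the processes that are isomorphic to independent ones. These processes are known to be characterised by concentration in the Hamming metric (Ornstein and Weiss, 1974; Marton and Shields, 1994; Thouvenot, 2002). Once the DIB is expressed through couplings, those criteria settle the case of the model without interactions. Models with interactions contain distributions with no concentration at all, and they require a criterion with a weaker hypothesis, which we prove.

Section 2 gives the coupling formula. Section 3 states the main theorem and the zero–one law behind it, and Section 4 gives examples. Section 5 lists limitations and Section 6 concludes. Proofs and a comparison with earlier work are in the appendices.

**Assumptions and notations.** Logarithms are natural. Alphabets are finite, except that encoder outputs may be countable. The image of $p$ through a channel $\kappa$ is $\kappa\cdot p$. We write $\|\cdot\|$ for total variation distance and $h_2$ for binary entropy. For distributions on $\mathcal X^n$, $\bar d$ is the minimum, over couplings, of the expected fraction of differing sites.

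A *label* of $A\sim p$ is a discrete variable $T$ jointly distributed with $A$. It has law $q$ and posteriors $p_t:=P(A\mid T=t)$, and it defines the encoder $P(T|A)$, extended arbitrarily outside the support of $p$. We set
$$\tau(T):=\sum_t q(t)\,\bar d(p_t,p).$$

A *process* $X=(X_i)_{i\in\mathbb Z}$ is stationary, with entropy rate $h(X)$. It is *totally ergodic* if all positive powers of the shift are ergodic. It is *Bernoulli* if it is isomorphic, as a measure-preserving system, to an i.i.d. process (possibly constant).

## 2. Divergence Information Bottleneck and Couplings

### 2.1. General framework

Let $p\in\Delta_{\mathcal A}$, and let $\mathcal E\subseteq\Delta_{\mathcal A}$ contain the uniform distribution. The DIB with unconstrained encoders minimises $I_\kappa(A;T)$ subject to a lower bound on
$$D(\kappa\cdot p\,\|\,\kappa\cdot\mathcal E):=\inf_{r\in\operatorname{cl}\mathcal E}D(\kappa\cdot p\,\|\,\kappa\cdot r).\tag{1}$$

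The arXiv version of Charvin et al. (2024, equation (5)) states that this infimum is attained at the projection $\tilde p$ of $p$ on $\mathcal E$, for every $\kappa$. This is not true in general. Take two uniform bits that agree with probability $4/5$, the independence model, and the encoder that reports whether the bits agree. Then $D(\kappa\cdot p\|\kappa\cdot\tilde p)=D(p\|\mathcal E)>0$. Yet (1) vanishes, because a constant bit and an independent biased bit produce the same output.

We use the definition (1) throughout. With the reference frozen at $\tilde p$, our question would have a trivial answer: the single integer $\lfloor\log(p(A)/\tilde p(A))\rfloor$ always preserves all but one nat of the divergence.

### 2.2. A coupling formula

For a label $T$, define the *imitation cost*
$$G_{\mathcal E}(T):=\inf\ \mathbb E\,D\big(P(A\mid\mathbf r,T)\,\big\|\,\mathbf r\big).\tag{2}$$
The infimum is over random elements $\mathbf r$ of $\operatorname{cl}\mathcal E$ that are jointly distributed with $(A,T)$ and *independent of $T$*. Thus the model's parameters may be tuned to the sample, provided they reveal nothing about its label.

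**Theorem 1.** *Let $\zeta:=\log(2+\log|\mathcal A|)+5$, and let $\kappa$ be an encoder with output $T$. The following holds:*

(i) $D(\kappa\cdot p\|\kappa\cdot\mathcal E)\le G_{\mathcal E}(T)-I(A;T)$.

(ii) *If $T$ is finite, there is an encoder $\kappa'$, with finite output $T'$, such that*
$$I(A;T')\le I(A;T)+\zeta,\qquad D(\kappa'\cdot p\|\kappa'\cdot\mathcal E)\ge G_{\mathcal E}(T)-I(A;T)-\zeta .$$

See Appendix B for the proof. The theorem says that replacing (1) by $G_{\mathcal E}(T)-I(A;T)$ moves the DIB trade-off by at most $\zeta$ along each axis. For $\mathcal A=\mathcal X^n$, we have $\zeta=\log n+O(1)$.

For the independence model, the imitation cost is controlled by a transport distance.

**Proposition 2.** *If $\mathcal E$ is the family of product distributions on $\mathcal X^n$ and $\tau=\tau(T)$, then*
$$\tfrac12\tau^2\ \le\ G_{\mathcal E}(T)/n\ \le\ h_2(\tau)+\tau\log|\mathcal X|.$$

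This is also proven in Appendix B.

## 3. Divergence Information Bottleneck and Bernoulli Shifts

### 3.1. Application to finite-range models

Fix a process $X$ on $\mathcal X$, and let $p_n$ be the law of $A=X_{[1,n]}$. The hierarchical model $\mathcal M_{n,m}$ of *range* $m\ge0$ consists of the distributions
$$r(a)\propto\exp\sum_{i=1}^n\varphi_i\big(a_{[i-m,i]}\big),$$
where the $\varphi_i$ are arbitrary real functions and indices below $1$ are dropped. Its closure is the set of all Markov chains of order $m$, not necessarily homogeneous. For $m=0$, the divergence $D(p_n\|\mathcal M_{n,0})$ is the multi-information.

We say that the complexity of $X$ is *compressible at range $m$* if there are encoders $\kappa_n$ with
$$I_{\kappa_n}(A;T)=o(n)\qquad\text{and}\qquad\liminf_{n\to\infty}\frac1nD(\kappa_n\cdot p_n\,\|\,\kappa_n\cdot\mathcal M_{n,m})>0.\tag{3}$$

**Theorem 3.** *For an ergodic process $X$, the following holds:*

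(i) *If $X$ is Bernoulli, then all encoders with $I_{\kappa_n}(A;T)=o(n)$ satisfy $D(\kappa_n\cdot p_n\|\kappa_n\cdot\mathcal M_{n,m})=o(n)$ for every $m$.*

(ii) *If $X$ is not Bernoulli, its complexity is compressible at range $0$.*

(iii) *If $X$ is not isomorphic to the product of a Bernoulli process and a rotation on finitely many points, then a single sequence of encoders satisfies (3) for every $m$.*

*In particular, for totally ergodic $X$ and any $m\ge0$, complexity is compressible at range $m$ if and only if $X$ is not Bernoulli.*

The proof is in Appendix D. Point (i) means that, for a Bernoulli process, preserving $\delta n$ nats of divergence costs a positive information rate, however small $\delta>0$ is. Point (iii) is the main statement. It provides summaries of negligible rate that no Markov chain of fixed order can imitate, even when its transition probabilities are chosen site by site with full knowledge of the encoder.

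Finite rotations must be excluded from (iii). For the alternating process $\dots0101\dots$, the distribution $p_n$ lies in $\operatorname{cl}\mathcal M_{n,1}$.

### 3.2. A zero–one law for matching

The difficulty in point (iii) is that two runs of one inhomogeneous Markov chain may never meet. We only know that they share a state with probability at least $|\mathcal X|^{-m}$, and that they can be kept together from then on. The next definition records this partial information.

Two strings in $\mathcal X^n$ are *$\ell$-matched at site $i$* if $[i-\ell,i+\ell]\subseteq[1,n]$ and they coincide on this interval.

**Definition 4.** A process has property $(\mathrm M_c)$ if, for every $\ell$, there are $\eta>0$ and infinitely many $n$ for which the following holds. For every finite label $T$ of $X_{[1,n]}$ with $I(X_{[1,n]};T)\le\eta n$, there are couplings $\gamma_{t,t'}$ of $p_t$ and $p_{t'}$ such that, under
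$$\sum_{t,t'}q(t)\,q(t')\,\gamma_{t,t'},$$
the expected number of $\ell$-matched sites is at least $cn$.

**Theorem 5.** *Let $X$ be totally ergodic. The following holds:*

(i) *If $X$ is Bernoulli, it has $(\mathrm M_c)$ for every $c<1$.*

(ii) *If $X$ has $(\mathrm M_c)$ for some $c>0$, it is Bernoulli.*

See Appendix C for the proof. The plan for point (ii) is to match a fraction $c$ of the sites, freeze them, and repeat on the rest. The obstacle is that $(\mathrm M_c)$ concerns *independent* labels, whereas the two copies are dependent after one round. We remove this obstacle with the weak Pinsker theorem (Austin, 2018), which lets us match block by block, at a scale where the dependence is invisible.

## 4. Examples

**Two phases.** Let $p$ be the equal mixture of the i.i.d. binary laws with parameters $1/3$ and $2/3$. The phase is a label with $I\le\log2$ and $\tau\ge1/6$. By Theorem 1 and Proposition 2, $O(\log n)$ nats preserve $n/72-O(\log n)$ nats of multi-information.

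**Hidden Markov processes.** A function of a mixing finite Markov chain is Bernoulli (Ornstein, 1974). Its complexity per site at range $m$ is $H(X_0|X_{[-m,-1]})-h(X)$, which is positive unless $X$ is Markov of order $m$. None of it survives at zero rate.

**Noisy rotations.** Observe a Sturmian coding of an irrational rotation through a binary symmetric channel with crossover probability in $(0,1/2)$. The result has full support and is totally ergodic. It is not mixing, hence not Bernoulli, so its complexity is compressible at every range.

**Random walk in random scenery.** The $T,T^{-1}$ process has a trivial past tail but is not Bernoulli (Kalikow, 1982). Its complexity is compressible at every range, although it is mixing of all orders and has no deterministic factor.

## 5. Limitations

Point (iii) of Theorem 3 is qualitative. It gives neither the preserved fraction of the complexity nor the smallest sufficient growth of $I(A;T)$. For processes isomorphic to a Bernoulli process times a non-trivial finite rotation, we settle only the range $m=0$.

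Theorem 1 and Proposition 2 use no ordering of the sites, but point (iii) is specific to dimension one. On $\mathbb Z^2$, the example of Ledrappier (1978) is mixing and has zero entropy, yet its marginals on squares lie in the closure of a finite-range model.

## 6. Conclusion

Divergence from a finite-range model does not distinguish local dependence from global organisation, since both make it grow linearly. Its behaviour under compression does. For totally ergodic processes, some complexity survives the DIB at zero rate exactly when the process cannot be recoded into independent noise.

## Appendix A. General results

We use the following published facts.

**(F1)** (Marton, 1986.) If $r$ is a product distribution on $n$ sites, then $\bar d(\nu,r)\le\sqrt{D(\nu\|r)/(2n)}$ for all $\nu$. Hence, for an i.i.d. string $B$ and a label $T$,
$$\mathbb E\,\bar d\big(P(B|T),P(B)\big)\le\sqrt{I(B;T)/(2n)}.$$

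**(F2)** (Ornstein, 1974; Ornstein and Weiss, 1974.) An ergodic process is Bernoulli if and only if, for every $\varepsilon>0$, there is $n$ such that all the labels $X_{[-k,0]}$ of $X_{[1,n]}$, $k\ge0$, have $\tau\le\varepsilon$. Bernoulli processes of equal entropy are isomorphic.

These labels carry little information. Uniformly in $k$,
$$I(X_{[1,n]};X_{[-k,0]})\le H(X_{[1,n]})-nh(X)=o(n).\tag{4}$$

**(F3)** (Austin, 2018, with finite generators from Krieger, 1970.) For ergodic $X$ and $\eta>0$, there are independent finite-valued factor processes $Y$ and $B$ which together generate $X$, with $B$ i.i.d. and $h(Y)<\eta$.

**(F4)** (Rokhlin and Sinai, 1961.) The *Pinsker algebra* is the largest factor of zero entropy. It is the same for all positive powers of the shift. If it is trivial, every finite-valued factor process has a trivial past tail.

The next lemma is the known extremality of Bernoulli processes. We include its short proof.

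**Lemma 6.** *If $X$ is Bernoulli, then for every $\varepsilon>0$ there is $\eta>0$ such that, for large $n$, every label with $I(X_{[1,n]};T)\le\eta n$ has $\tau(T)\le\varepsilon$.*

*Proof.* Write $X$ as a stationary coding of an i.i.d. process $B$. Choose a function of $B_{[-w,w]}$ which equals $X_0$ with probability at least $1-\varepsilon/4$. Sliding it along $B_{[1,n]}$, with a fixed symbol at the $2w$ boundary sites, gives a $(2w+1)$-Lipschitz map for the Hamming metric. Its output differs from $A$ on an expected fraction at most $\varepsilon/4+2w/n$ of the sites.

Draw $T$ from $A$, so that $I(B_{[1,n]};T)\le\eta n$. By (F1) and the triangle inequality,
$$\tau(T)\le\varepsilon/2+4w/n+(2w+1)\sqrt{\eta/2}.\qquad\blacksquare$$

## Appendix B. Proofs for Section 2

### B.1. Point (i) in Theorem 1

Take $\mathbf r$ as in (2). Given $\mathbf r=r$, the pair $(A,T)$ has law $q(t)P(a|r,t)$, whose $T$-marginal is $q$. The law $r(a)\kappa(t|a)$ has $T$-marginal $\kappa\cdot r$. By data processing,
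$$D(q\|\kappa\cdot r)\le\mathbb E\left[\log\frac{P(A|r,T)}{r(A)}-\log\frac{\kappa(T|A)}{q(T)}\ \middle|\ \mathbf r=r\right].$$
Averaging over $\mathbf r$ and taking the infimum gives the claim. ∎

### B.2. Point (ii) in Theorem 1

Write $G=G_{\mathcal E}(T)$, $I=I(A;T)$ and $N=\log|\mathcal A|$. Taking $\mathbf r$ equal to the uniform distribution shows that $0\le G\le N$. For a family $f=(f_t)$ of real functions on $\mathcal A$, let
$$\Psi(f,r):=\sum_tq(t)\Big[\mathbb E_{p_t}f_t-\log\mathbb E_re^{f_t}\Big].$$
We first prove that
$$G=\sup_f\min_{r\in\operatorname{cl}\mathcal E}\Psi(f,r).\tag{5}$$

Let $\rho$ be a probability on the compact set $\operatorname{cl}\mathcal E$. For $\nu\in\Delta_{\mathcal A}$, let $C_\rho(\nu)$ be the least divergence of a coupling of $\rho$ and $\nu$ from the measure $\rho(dr)r(a)$. Then $G=\inf_\rho\sum_tq(t)C_\rho(p_t)$.

The function $C_\rho$ is convex. It is lower semicontinuous, by weak compactness and the lower semicontinuity of divergence. By Gibbs' variational principle, applied for each $r$, its convex conjugate is $g\mapsto\int\log\mathbb E_re^g\,\rho(dr)$. Biconjugation gives
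$$\sum_tq(t)C_\rho(p_t)=\sup_f\int\Psi(f,r)\,\rho(dr).$$
The integral is concave and continuous in $f$. It is affine and weakly continuous in $\rho$, which ranges over a compact convex set. The minimax theorem (Sion, 1958) yields (5).

Choose $f$ with $\min_r\Psi(f,r)\ge G-1$. Adding constants, we may assume $\max_af_t(a)=0$ for all $t$. For uniform $r$ we get $-1\le\Psi(f,r)\le\mathbb Ef_T(A)+N$, so $\mathbb E|f_T(A)|\le N+1$.

Let $\iota(a,t):=\log(\kappa(t|a)/q(t))$. The variable $\iota(A,T)$ has mean $I\le N$, and its negative part has mean at most $1/e$. Hence $\mathbb E|\iota|\le N+1$. Define $\kappa'$ by the output
$$T':=(T,V),\qquad V:=\lfloor f_T(A)-\iota(A,T)\rfloor,$$
with $V:=0$ on symbols with $q(t)=0$. Then $\mathbb E|V|\le2N+3$. A non-negative integer variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$. Allowing $\log2$ for the sign, we obtain $H(V)\le\zeta-2$. This gives the bound on $I(A;T')$.

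If $(a,t)$ produces the value $v$, then $\kappa(t|a)\le q(t)e^{f_t(a)-v}$. So for every $r\in\operatorname{cl}\mathcal E$,
$$(\kappa'\cdot r)(t,v)\le q(t)\,e^{-v}\,\mathbb E_re^{f_t}.$$
Therefore
$$\begin{aligned}D(\kappa'\cdot p\|\kappa'\cdot r)&\ge-H(V|T)+\mathbb EV-\sum_tq(t)\log\mathbb E_re^{f_t}\\&\ge\Psi(f,r)-I-1-H(V)\ \ge\ G-I-\zeta.\qquad\blacksquare\end{aligned}$$

### B.3. Proof of Proposition 2

For the lower bound, take $\mathbf r$ as in (2), with cost $g$, and let $\bar r:=\mathbb E\mathbf r$. As $\mathbf r$ is independent of $T$, we have $p_t=\mathbb E\,P(A|\mathbf r,t)$. Convexity of $\bar d$, (F1) and Jensen's inequality give
$$\bar d(p,\bar r)\le\sum_tq(t)\bar d(p_t,\bar r)\le\mathbb E\,\bar d\big(P(A|\mathbf r,T),\mathbf r\big)\le\sqrt{g/(2n)}.$$
So $\tau\le2\sqrt{g/(2n)}$.

For the upper bound, optimal couplings of $p_t$ with $p$ give a string $A'$ that is independent of $T$ and differs from $A$ at $\tau n$ sites on average. Let $\mathbf r$ be the product distribution which, at each site, copies $A'_i$ with probability $1-\tau$ and otherwise draws a uniform symbol. Its cost is at most
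$$-\mathbb E\log\mathbf r(A)\le n\Big[(1-\tau)\log\frac1{1-\tau}+\tau\log\frac{|\mathcal X|}{\tau}\Big].\qquad\blacksquare$$

## Appendix C. Proof of Theorem 5

Point (i) follows from Lemma 6. Indeed, $\sum q(t)q(t')\bar d(p_t,p_{t'})\le2\tau(T)$, and each disagreement spoils at most $2\ell+1$ sites. The rest of this appendix proves point (ii).

### C.1. The Pinsker algebra is finite

**Lemma 7.** *If $X$ is ergodic and has $(\mathrm M_c)$ with $c>0$, then its Pinsker algebra is generated by finitely many atoms, which the shift permutes cyclically.*

*Proof.* By ergodicity, it is enough to show that the Pinsker algebra has an atom. Suppose not, and fix an integer $k>3/c$. Then there is a zero-entropy factor process $Z$ with $Z_0$ uniform on $k$ values. Choose $\ell$ and a function of $X_{[-\ell,\ell]}$ that guesses $Z_0$ with error probability at most $1/k$.

Since $H(Z_{[1,n]})=o(n)$, we can apply $(\mathrm M_c)$ to the label $Z_{[1,n]}$. In the resulting coupling, the two labels $Z,Z'$ are independent. At an $\ell$-matched site $i$, either $Z_i=Z'_i$ or one of the two guesses is wrong. So $c\le3/k$, a contradiction. ∎

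From now on, $X$ is totally ergodic and has $(\mathrm M_c)$. By Lemma 7, its Pinsker algebra is trivial.

**Lemma 8.** *Let $Y$ be a finite-valued factor process of $X$, and let $\theta=\theta_n$ be labels with $I(Y_{[1,n]};\theta)=o(n)$. For fixed $L$, summing over the intervals $J\subseteq[1,n]$ of length $L$,*
$$\sum_J\mathbb E\,\|P(Y_J|\theta)-P(Y_J)\|=o(n).$$

*Proof.* Let $\delta>0$. By (F4) and reverse martingale convergence, there is $g\ge L$ with $I(Y_{[1,L]};Y_{(-\infty,L-g]})\le\delta$. For intervals $J_1,J_2,\dots$ whose starting points increase in steps of $g$,
$$I(Y_{J_k};\theta)\le I(Y_{J_k};\theta\mid Y_{J_1},\dots,Y_{J_{k-1}})+\delta.$$
Summing over $k$ and over the $g$ such progressions gives $\sum_JI(Y_J;\theta)\le g\,I(Y_{[1,n]};\theta)+\delta n$. As $\delta$ is arbitrary, this sum is $o(n)$. The inequalities of Pinsker and Cauchy–Schwarz finish the proof. ∎

### C.2. Matching under dependent labels

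A *configuration* is a sequence, indexed by $n$, of quadruples $(\theta,A,A',W)$ such that:

- $A$ and $A'$ both have law $p_n$;
- $\theta$ is finite-valued, and $I(A;\theta)+I(A';\theta)=o(n)$;
- the set $W\subseteq[1,n]$ is a function of $\theta$.

A *recoupling* is any joint law of $(\theta,A,A')$ that leaves the laws of $(\theta,A)$ and of $(\theta,A')$ unchanged.

**Lemma 9.** *For every configuration and every $\ell$, there are recouplings under which the expected number of $\ell$-matched sites in $W$ is at least $c\,\mathbb E|W|-o(n)$.*

*Proof.* Fix $\varepsilon>0$. It suffices to obtain the bound $c\,\mathbb E|W|-5\varepsilon n-o(n)$.

Take $\eta$ from $(\mathrm M_c)$ for this $\ell$, and then $(Y,B)$ from (F3). Choose $k\ge\ell$ and a function $\chi$ such that
$$P\Big(\chi\big((Y,B)_{[-k,k]}\big)\ne X_{[-\ell,\ell]}\Big)\le\varepsilon.$$
Say that two strings $(y,b)$ and $(y',b')$ *concur* at $i$ if $[i-k,i+k]$ lies in their domain and $\chi$ takes the same value on their restrictions to this window.

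*Step 1: a rule for one block.* Among the lengths provided by $(\mathrm M_c)$, choose $L$ so large that $H(Y_{[1,L]})\le\eta L$ and $2k\le\varepsilon L$. Let $\gamma_{y,y'}$ be the couplings for the label $Y_{[1,L]}$.

Given $(y,y')$, draw $(a,a')$ from $\gamma_{y,y'}$. Then draw $b$ from $P(B_{[1,L]}\mid X_{[1,L]}=a,\,Y_{[1,L]}=y)$, and $b'$ likewise from $(a',y')$. Let $\Gamma_{y,y'}$ be the law of $(b,b')$. Since $B$ is independent of $Y$, both marginals of $\Gamma_{y,y'}$ are the i.i.d. law of $B_{[1,L]}$.

Let $g_s(y,y')$ be the probability, under $\Gamma_{y,y'}$, of concurring at $s$. An $\ell$-matched site concurs unless it is within $k$ of the boundary or $\chi$ errs on one of the copies. So, for *independent* $y,y'$ with the law of $Y_{[1,L]}$,
$$\frac1L\sum_{s=1}^L\mathbb E\,g_s(y,y')\ge c-3\varepsilon.\tag{6}$$

*Step 2: the recoupling.* All the choices above stay fixed as $n\to\infty$, and $Y,B$ now denote strings on $[1,n]$. Extend $(\theta,A)$ by drawing $(Y,B)$ from its conditional law given $X_{[1,n]}=A$. Then $I(Y,B;\theta)=o(n)$. As $B$ and $Y$ are independent, $I(B;\theta,Y)=I(B;\theta|Y)=o(n)$, so (F1) gives
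$$\mathbb E\,\bar d\big(P(B|\theta,Y),P(B)\big)=o(1).\tag{7}$$
Define the law of $(\theta,Y',B',A')$ in the same way. We couple the two laws as follows.

1. Draw $\theta$. Then draw $Y$ and $Y'$ independently given $\theta$.
2. Cut $[1,n]$ along a grid of mesh $L$ with an independent uniform offset. Independently on each complete block $J$, draw $(\hat B_J,\hat B'_J)$ from $\Gamma_{Y_J,Y'_J}$. Fill the remaining sites with independent copies of $B_0$. Given $(\theta,Y,Y')$, each of $\hat B$ and $\hat B'$ has law $P(B)$.
3. Draw $B$ from $\hat B$ through a $\bar d$-optimal coupling of $P(B)$ with $P(B|\theta,Y)$. Draw $B'$ likewise.
4. Draw $A$ from $P(A|\theta,Y,B)$, and $A'$ likewise.

Both $(\theta,Y,B,A)$ and $(\theta,Y',B',A')$ keep their laws, so this is a recoupling.

*Step 3: counting.* Put
$$\beta_J:=\|P(Y_J|\theta)-P(Y_J)\|+\|P(Y'_J|\theta)-P(Y'_J)\|.$$
Let $L\le i\le n-L$. For each $s\in[1,L]$, with probability $1/L$ the block containing $i$ is $J(i,s):=[i-s+1,i-s+L]$. Given $\theta$, the law of $(Y_J,Y'_J)$ is within $\beta_J$ of the product law used in (6). Hence, given $\theta$, the strings $(Y,\hat B)$ and $(Y',\hat B')$ concur at $i$ with probability at least
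$$c-3\varepsilon-\frac1L\sum_{s=1}^L\beta_{J(i,s)}.$$
Sum over these $i$ in $W$, which is a function of $\theta$. Each interval $J$ occurs at most $L$ times. By Lemma 8, the expected number of concurring sites in $W$ is at least $c\,\mathbb E|W|-3\varepsilon n-o(n)$.

By (7), passing from $\hat B,\hat B'$ to $B,B'$ changes $o(n)$ symbols on average, and each change affects at most $2k+1$ sites. Finally, a site where $(Y,B)$ and $(Y',B')$ concur is $\ell$-matched for $(A,A')$ unless $\chi$ errs on one of the copies. This removes at most $2\varepsilon n$ sites on average. ∎

### C.3. Iterating the matching

The *error* of a configuration is
$$\limsup_{n\to\infty}\ \min_{\text{recouplings}}\ \frac1n\,\mathbb E\,\#\{i\in W:A_i\ne A'_i\}.$$
Let $\phi(w)$ be the supremum of the error over configurations with $\limsup\mathbb E|W|/n\le w$. Clearly $\phi(w)\le w$.

**Lemma 10.** $\phi(w)\le\phi((1-c)w)$. *Hence $\phi$ vanishes identically.*

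*Proof.* Fix a configuration with $\limsup\mathbb E|W|/n\le w$. By a diagonal argument, Lemma 9 also holds for some sequence $\ell=\ell_n\to\infty$ with $\ell_n=o(n)$. We work under the recouplings it provides.

Cut $[1,n]$ into consecutive blocks of length $\ell_n$, the last possibly shorter. Let $M$ be the union of the blocks on which $A$ and $A'$ coincide. Every $\ell_n$-matched site lies in $M$, so $W_2:=W\setminus M$ satisfies
$$\limsup\mathbb E|W_2|/n\le(1-c)w.$$

Since $H(M)\le\lceil n/\ell_n\rceil\log2$, we have $I(A;\theta,M)=o(n)$. Given $M$, both $M$ and $M^c$ are unions of blocks. Summing over all blocks $J$ therefore gives
$$I(A_M;A_{M^c}\mid\theta,M)\le\sum_JH(A_J)-H(A)+I(A;\theta,M)=o(n).\tag{8}$$
The last step holds because $\ell_n\to\infty$, so that $\sum_JH(A_J)$ and $H(A)$ are both $nh(X)+o(n)$. The same bounds hold for $A'$.

Define the new label $\theta_2:=(\theta,M,A_M)$, and recall that $A_M=A'_M$. Let $\tilde A$ equal $A$ outside $M$. On $M$, draw it afresh from $P(A_M\mid\theta,M,A_{M^c})$. Then $(\theta,M,\tilde A)$ has the law of $(\theta,M,A)$, so $\tilde A\sim p_n$. The fresh part is conditionally independent of $A_M$ given $(\theta,M,A_{M^c})$. Hence, by (8),
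$$I(\tilde A;\theta_2)=I(A;\theta,M)+I(A_{M^c};A_M\mid\theta,M)=o(n).$$
Define $\tilde A'$ in the same way from $A'$. Then $(\theta_2,\tilde A,\tilde A',W_2)$ is a configuration.

Take any recoupling of it, and overwrite both strings on $M$ with the word stored in $\theta_2$. The resulting strings have the joint laws with $\theta_2$ that $A$ and $A'$ had, so they form a recoupling of the original configuration. Their disagreements in $W$ are exactly those of $\tilde A$ and $\tilde A'$ in $W_2$. The original error is thus at most $\phi((1-c)w)$.

Iterating gives $\phi(w)\le(1-c)^jw$ for all $j$. ∎

### C.4. End of the proof of Theorem 5

For each $n$, choose $k_n$ so that the label $\theta=X_{[-k_n,0]}$ of $A=X_{[1,n]}$ has $\tau$ within $1/n$ of its supremum over $k$. Let $A'\sim p_n$ be independent of $\theta$, and let $W=[1,n]$. By (4), this is a configuration, and its error is $\limsup\tau(\theta)$. The error is zero by Lemma 10. By (F2), $X$ is Bernoulli. ∎

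## Appendix D. Proof of Theorem 3

### D.1. Points (i) and (ii)

If $X$ is Bernoulli and $I_{\kappa_n}(A;T)=o(n)$, then $\tau(T)\to0$ by Lemma 6. Theorem 1(i) and Proposition 2 give point (i) for $m=0$. Enlarging the model can only decrease (1), so point (i) holds for all $m$.

If $X$ is not Bernoulli, (F2) gives $\varepsilon>0$ and, for every $n$, a label $X_{[-k_n,0]}$ with $\tau>\varepsilon$. By (4), Proposition 2 and Theorem 1(ii), there are encoders with information $o(n)$ and divergence at least $n\varepsilon^2/2-o(n)$. This is point (ii).

### D.2. From imitation to matching

Call $X$ *$m$-imitable* if, for every $\delta>0$, there are $\eta>0$ and infinitely many $n$ such that every finite label with $I(A;T)\le\eta n$ has $G_{\mathcal M_{n,m}}(T)\le\delta n$.

**Lemma 11.** *An $m$-imitable process has $(\mathrm M_c)$ for every $c<|\mathcal X|^{-m}$.*

*Proof.* Fix $\ell$ and $\delta$, and take $\eta$, $n$ and $T$ as in the definition. Choose $\mathbf r$ in (2) with cost at most $2\delta n$, and write $\mathbf r_i$ for its transition kernels. Put
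$$\mu_i:=P(A_i\mid\mathbf r,T,A_{[1,i-1]}),\qquad\Delta_i:=\big\|\mu_i-\mathbf r_i(\cdot\mid A_{[i-m,i-1]})\big\|.$$
The chain rule for divergence, with the inequalities of Pinsker and Cauchy–Schwarz, gives $\sum_i\mathbb E\Delta_i\le n\sqrt\delta$.

Order $\mathcal X$, and let $Q(\mu,\cdot)$ be the quantile function of $\mu$. For $\xi$ uniform on $[0,1]$,
$$P\big(Q(\mu,\xi)\ne Q(\mu',\xi)\big)\le|\mathcal X|\,\|\mu-\mu'\|.$$
Draw $\mathbf r$, two labels $T,T'\sim q$ and uniform variables $\xi_1,\dots,\xi_n$, all independent. Generate $A$ recursively by $A_i=Q(\mu_i,\xi_i)$. Generate $A'$ in the same way from $T'$, with the same $\mathbf r$ and $\xi$. Because $\mathbf r$ is independent of the label in (2), the strings have laws $p_t$ and $p_{t'}$ given $(T,T')=(t,t')$.

Let $C_j$ be the event that $A$ and $A'$ coincide on $[j-m,j-1]$. Given $(\mathbf r,\xi)$, the two strings are independent and identically distributed. By Cauchy–Schwarz, $P(C_j)\ge|\mathcal X|^{-m}$.

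On $C_j$, the two copies are compared with the same transition probability, so $\|\mu_j-\mu'_j\|\le\Delta_j+\Delta'_j$. The event $F_j:=C_j\cap\{A_j\ne A'_j\}$ therefore has probability at most $2|\mathcal X|\,\mathbb E\Delta_j$.

A site $i\in[\ell+1,n-\ell]$ is $\ell$-matched whenever $C_{i-\ell}$ holds and no $F_j$ with $|j-i|\le\ell$ does. The expected number of $\ell$-matched sites is thus at least
$$(n-2\ell)\,|\mathcal X|^{-m}-2|\mathcal X|(2\ell+1)\,n\sqrt\delta.$$
This exceeds $cn$ for small $\delta$ and large $n$. ∎

**Lemma 12.** *An ergodic $m$-imitable process is isomorphic to the product of a Bernoulli process and a finite rotation.*

*Proof.* By Lemmas 11 and 7, the Pinsker algebra consists of $d$ atoms permuted cyclically. Fix one atom $\Omega_0$. Let $X^*$ be the process of consecutive $d$-blocks of $X$, conditioned on $\Omega_0$. By (F4), its Pinsker algebra is trivial, so it is totally ergodic.

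We check that $X^*$ is $m$-imitable. Given $\delta$, take $\eta$ and a large $n$ from the imitability of $X$, and set $n^*=\lfloor n/d\rfloor$. Let $T^*$ be a finite label of $X^*_{[1,n^*]}$ with information at most $\eta n^*/2$. Put $T=T^*$ on $\Omega_0$ and $T=\bot$ elsewhere, where $T^*$ is drawn from the first $dn^*$ symbols. Then $I(A;T)\le\log2+\eta n^*/2\le\eta n$, so the imitation cost of $T$ is at most $\delta n$.

Take any $\mathbf r$ admissible for $T$ in (2). Conditioning on $T\ne\bot$ keeps $\mathbf r$ independent of the label, and multiplies the cost by at most $d$. Marginalising to the first $dn^*$ sites does not increase the cost, and leaves a Markov chain of order $m$ on $d$-blocks. So the imitation cost of $T^*$ is at most $d\delta n\le2d^2\delta n^*$, as required.

By Lemma 11 and Theorem 5, $X^*$ is Bernoulli. Now $X$ is the tower of constant height $d$ over $X^*$. The product of an i.i.d. process of entropy $h(X^*)/d$ with the rotation on $d$ points is also a tower of height $d$ over a Bernoulli process of entropy $h(X^*)$. By (F2), the two towers are isomorphic. ∎

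### D.3. End of the proof of Theorem 3

Under the hypothesis of point (iii), Lemma 12 shows that $X$ is not $m$-imitable for any $m$. So for each $m$ there is $\delta_m>0$ with the following property: for every $\eta>0$ and all large $n$, some finite label has $I(A;T)\le\eta n$ and imitation cost above $\delta_mn$.

Let $\eta$ tend to zero slowly with $n$, and apply Theorem 1(ii). This gives encoders $\kappa_{n,m}$ with information $o(n)$ and divergence from $\mathcal M_{n,m}$ at least $\delta_mn-o(n)$.

Choose $m_n\to\infty$ so slowly that the informations of $\kappa_{n,0},\dots,\kappa_{n,m_n}$ sum to $o(n)$. Let $\kappa_n$ run these encoders independently and output all their results. Its information is at most that sum. By data processing, its divergence from $\mathcal M_{n,m}$ is at least that of $\kappa_{n,m}$ once $m_n\ge m$. ∎

## Appendix E. Relation to earlier criteria for Bernoullicity

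**Concentration.** The very weak Bernoulli property (F2), extremality (Thouvenot, 2002) and the almost blowing-up property (Marton and Shields, 1994) all ask for agreement on nearly every site. Points (i) and (ii) of Theorem 3 translate these ideas into the DIB through Theorem 1. The duality used for (5) is the usual one for entropic optimal transport. Austin (2018, 2020) relates multi-information to decompositions into concentrated measures, but does not consider the divergence (1).

**Zero–one laws.** Berbee (1986) proved a law of the same shape for total variation: for an aperiodic ergodic process, the absolute regularity coefficients tend to $0$ or equal $1$. That law characterises weak Bernoulli processes, which form a strict subclass of the Bernoulli ones (Smorodinsky, 1971). We know of no earlier law of this kind for the whole Bernoulli class.

**Finite extensions.** The idea of improving a matching by nesting further matchings in its unmatched part comes from Rudolph (1978). He used it to show that totally ergodic finite extensions of Bernoulli shifts are Bernoulli. For finite entropy, this is a special case of Theorem 5, as follows.

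Let $X=(B,Z)$, where $B$ is i.i.d., $Z$ takes $N$ values, and $Z_{i+1}=\sigma_i(Z_i)$ for permutations $\sigma_i$ that are a stationary coding of $B$. Given a label with $I(A;T)\le\eta n$, (F1) provides a string $\hat B$, independent of $T$, which differs from $B_{[1,n]}$ on an expected fraction at most $\sqrt{\eta/2}$ of the sites.

Take two copies of $(A,T)$ that are independent given $\hat B$. Then $T$, $T'$ and $\hat B$ are mutually independent, so this is a coupling as in Definition 4. Moreover, $P(Z_i=Z'_i)\ge1/N$ at every site. Approximate $\sigma_0$ by a function of finitely many symbols, and then take $\eta$ small. On all but an arbitrarily small fraction of the windows of length $2\ell+1$, the two copies have the same base symbols and the same permutations. Hence $(\mathrm M_c)$ holds for every $c<1/N$.
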